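# How High Can LIDL Go? Sharp Distribution-Free Bounds for Likelihood-Based Dimension Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

LIDL and its infinitesimal version FLIPD estimate local intrinsic dimension from the rate at which the likelihood of a data point changes under Gaussian noise. Their existing guarantees need the noise to be small relative to the regularity of the data. We ask how large the estimates can be on typical points of an arbitrary distribution in $\mathbb R^D$, when the densities are known exactly. The natural guess $D$ is wrong. We prove that the mean estimate is always at most $\lambda D$, where $\lambda=1.6524\ldots$, with an exponential tail above this level. The constant is sharp: the largest possible mean of FLIPD is $\lambda D-(8.25\ldots)\log D+O(1)$. For LIDL with any given set of noise scales, we determine the sharp constant by a finite-dimensional variational formula. It always exceeds $1$. For two scales it has a closed form, with a change of regime at the scale ratio $1.39\ldots$.

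## 1. Introduction

In this paper we study the worst-case behavior of LIDL, the local intrinsic dimension estimator of Tempczyk et al. (2022). Let $\rho_\delta$ be the density of a data distribution $\mu$ on $\mathbb R^D$ after adding Gaussian noise of magnitude $\delta$. LIDL regresses $\log\rho_\delta(x)$ on $\log\delta$ and adds $D$ to the slope. FLIPD (Kamkari et al., 2024) replaces the regression by a derivative.

Tempczyk et al. observed that their estimate can be too high even with exact densities. This happens on a circle, between parallel segments, and in the tails of a Gaussian, where the error is unbounded. For the Gaussian they also computed the error averaged over the data, and found that it can be controlled. This suggests a question: *is the average estimate controlled for every distribution, and what is the best bound?*

The obvious candidate is $D$. A mean estimate above $D$ says that clean data have higher average log-likelihood under a more heavily corrupted copy of their distribution. This never happens for Gaussians. Nor does it happen, for any distribution, if FLIPD is averaged over noisy points or over clean points weighted by their likelihood (Sec. 3.1).

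Nevertheless, almost the whole dataset can receive an estimate of $1.65D$. It suffices to take a sphere and put a little mass at its center. In high dimension the points of a sphere are so far from one another that the center can supply nearly all of their likelihood. The estimator then returns the squared radius, in units of $\delta$. This continues until the squared radius reaches about $1.6524D$, and we show that no distribution does better.

**Contributions.** We prove a bound on the mean and upper tail of LIDL and FLIPD that needs no assumption on the data or the scales. We also find the worst-case mean of FLIPD up to an additive constant (Theorem 2.1). We determine the sharp constant for every choice of regression scales (Theorem 2.2). The formula shows that a wide range of scales nearly removes the overshoot, although no choice removes it entirely. Finally, we show that on any compact $d$-dimensional manifold the small-noise worst case of FLIPD is that of $\mathbb R^d$ (Proposition 3.1).

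## 2. Method

### 2.1. The formal setting

Let $\mu$ be any Borel probability measure on $\mathbb R^D$, and put
$$Z_\delta(x)=\int e^{-|x-y|^2/2\delta^2}\,d\mu(y)=(2\pi\delta^2)^{D/2}\rho_\delta(x).$$
Let $(X,Y_\delta)$ have density $e^{-|x-y|^2/2\delta^2}/Z_\delta(x)$ with respect to $\mu\otimes\mu$. Then $X\sim\mu$. Writing $U_\delta=|X-Y_\delta|^2/\delta^2$, the FLIPD estimate is
$$T_\delta(x)=D+\delta\,\partial_\delta\log\rho_\delta(x)=\delta\,\partial_\delta\log Z_\delta(x)=\mathbb E[U_\delta\mid X=x].\tag{1}$$
By scaling, its worst-case mean $\Lambda_D=\sup_\mu\mathbb E\,T_\delta(X)$ does not depend on $\delta$.

A *design* is a list $\Delta=(\delta_1,\dots,\delta_n)$ of scales, not all equal. With $\xi_i=\log\delta_i$, the least-squares weights are $w_i=(\xi_i-\bar\xi)/\sum_k(\xi_k-\bar\xi)^2$. They satisfy $\sum w_i=0$ and $\sum w_i\xi_i=1$. The LIDL estimate is therefore
$$\hat d_\Delta(x)=\sum_i w_i\log Z_{\delta_i}(x)=\int T_{e^\xi}(x)W(\xi)\,d\xi,\qquad W(\xi)=\sum_{i:\,\xi_i>\xi}w_i.\tag{2}$$
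Since $w_i$ increases with $\xi_i$, the function $W$ is a probability density. In particular, $\hat d_\Delta\ge0$.

Our answers are expressed through the function
$$G(u)=\min_{|c|<1}\Big[u(1-c)-\tfrac12\log(1-c^2)\Big],\qquad u\ge0.\tag{3}$$
The minimizer $c\in[0,1)$ solves $u=c/(1-c^2)$, and $G'(u)=1-c$. Thus $G$ is smooth, increasing and strictly concave, with $G(0)=0$, $G'(0)=1$, and
$$uG'(u)=\frac c{1+c}<\frac12.\tag{4}$$
Let $\lambda$ be the unique positive solution of $G(\lambda)=\lambda/2$. Let $c_*$ be the corresponding minimizer, and put $\gamma=c_*-\frac12=\frac12-G'(\lambda)$. Then
$$\lambda=1.6524\ldots,\qquad\gamma=0.2421\ldots,\qquad-\tfrac12\log(1-c_*^2)=\gamma\lambda.\tag{5}$$

We write $[y]$ for the unit mass at $y$. For a finite positive measure $\tau$, let
$$Q_\beta(\tau)=\iint e^{-\beta|x-x'|^2/2}\,d\tau(x)\,d\tau(x').$$

**Definition 2.1.** A locally finite positive measure $\nu$ is *thin* if $Q_1(h\nu)\le\int h^2\,d\nu$ for all bounded, compactly supported, measurable $h\ge0$.

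### 2.2. The core estimate

We need five lemmas. The first three give the upper bound, and the last two analyze the extremal example.

**Lemma 2.1.** *Let $\tau,\tau'$ be finite positive measures, $0<\beta\le1$ and $0<b<2$. Then*
$$Q_\beta(\tau)\le\beta^{-D/2}Q_1(\tau),\tag{6}$$
$$\Big(\iint e^{-b|x-x'|^2/2}\,d\tau(x)\,d\tau'(x')\Big)^2\le\big(b(2-b)\big)^{-D/2}\,Q_1(\tau)\,Q_{b/(2-b)}(\tau').\tag{7}$$

*Proof.* Let $\varphi_\beta$ be the density of $\mathcal N(0,\beta\,\mathrm{Id})$. In terms of Fourier transforms, $Q_\beta(\tau)=\int|\hat\tau|^2\varphi_\beta$, and the double integral in (7) equals $\int\hat\tau\,\overline{\hat\tau'}\,\varphi_b$. Now (6) follows from $\varphi_\beta\le\beta^{-D/2}\varphi_1$. For (7), use Cauchy–Schwarz and the identity $\varphi_b^2=(b(2-b))^{-D/2}\varphi_1\varphi_{b/(2-b)}$. ∎

**Lemma 2.2.** *If $\nu$ is thin, $y\in\mathbb R^D$ and $0<b<2$, then*
$$\int e^{-b|x-y|^2}\,d\nu(x)\le\big(b(2-b)\big)^{-D/2}.$$

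*Proof.* Let $h(x)=e^{-b|x-y|^2/2}$ on a large ball and $h=0$ outside it. Put $\alpha=\int h^2d\nu<\infty$. By (7) with $\tau=h\nu$ and $\tau'=[y]$,
$$\alpha^2\le(b(2-b))^{-D/2}Q_1(h\nu)\le(b(2-b))^{-D/2}\alpha.$$
Now let the ball grow. ∎

**Lemma 2.3.** *The measure $\mu/Z_1$ is thin. For every $\delta>0$ and $|c|<1$,*
$$\mathbb E\,e^{(c-1/2)U_\delta}=\iint\frac{e^{-(1-c)|x-y|^2/\delta^2}}{Z_\delta(x)}\,d\mu(x)\,d\mu(y)\le(1-c^2)^{-D/2}.$$

*Proof.* The inequality $2g(x)g(x')\le g(x)^2+g(x')^2$ gives $Q_1(g\mu)\le\int g^2Z_1\,d\mu$. Taking $g=h/Z_1$ proves thinness. For the second claim, rescale to $\delta=1$, apply Lemma 2.2 with $b=1-c$, and integrate over $y$. ∎

**Lemma 2.4.** *Let $4\le k\le D$, and let $\omega$ be the first coordinate of a uniform unit vector in $\mathbb R^k$. For $u\ge0$ and $0\le t\le1$,*
$$\mathbb E\,e^{-uD(1-\omega)}\le2e^{-(k-3)G(u)},\qquad\mathbb P(\omega>t)\le(1-t^2)^{(k-1)/2}.$$

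*Proof.* The density of $\omega$ is $\kappa_k(1-c^2)^{(k-3)/2}$, where $\kappa_k\le\sqrt{k/2\pi}$. Replacing $D$ by $k-3$ can only increase the expectation. The exponent in the resulting integral is $-(k-3)$ times the bracket in (3). That bracket has second derivative at least $1$, so the expectation is at most
$$\kappa_k\sqrt{2\pi/(k-3)}\;e^{-(k-3)G(u)}\le2e^{-(k-3)G(u)}.$$

The variable $1-\omega^2$ has density proportional to $s^{(k-3)/2}(1-s)^{-1/2}$ on $(0,1)$. Substituting $s=vs'$ gives $\mathbb P(1-\omega^2\le v)\le v^{(k-1)/2}$, which implies the second bound. ∎

**Lemma 2.5.** *Let $D\ge4$ and $\mu=p[0]+(1-p)\sigma$, where $0<p<1$ and $\sigma$ is uniform on the sphere $|x|^2=uD$. At every point of this sphere,*
$$T_1(x)\ge\frac{uD}{1+2p^{-1}e^{uD/2-(D-3)G(u)}}.$$

*Proof.* The center contributes $pe^{-uD/2}$ to $Z_1(x)$. By Lemma 2.4, the sphere contributes at most $2e^{-(D-3)G(u)}$. By (1), $T_1(x)\ge uD\cdot\mathbb P(Y_1=0\mid X=x)$. ∎

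**Theorem 2.1 (The universal ceiling).**

*(a) Let $\hat d$ be any $T_\delta$ or $\hat d_\Delta$. For every $D$, every $\mu$ and every $t\ge0$,*
$$\mathbb E\,\hat d(X)\le\lambda D,\qquad\mathbb P\big(\hat d(X)\ge\lambda D+t\big)\le e^{-\gamma t}.$$

*(b) As $D\to\infty$,*
$$\Lambda_D=\lambda D-\frac2\gamma\log D+O(1).$$

*Proof.* Lemma 2.3 with $c=c_*$, together with (5), gives
$$\mathbb E\,e^{\gamma(U_\delta-\lambda D)}\le1.\tag{8}$$
By (1), (2) and Jensen's inequality, (8) remains true with $\hat d(X)$ in place of $U_\delta$. Part (a) follows from the inequalities of Jensen and Markov.

For the lower bound in (b), apply Lemma 2.5 with $p=1/D$ and $u=\lambda-2\log D/(\gamma D)$. Taylor expansion at $\lambda$ gives $D(G(u)-u/2)=2\log D+o(1)$. The denominator in the lemma is thus $1+O(1/D)$. Hence $T_1\ge uD-O(1)$ on a set of mass $1-1/D$, and $\mathbb E\,T_1(X)\ge uD-O(1)$.

The matching upper bound, which improves (a) by the logarithmic term, is proved in Appendix A. ∎

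For instance, in any dimension and for any distribution, fewer than one percent of the data receive an estimate above $\lambda D+20$.

### 2.3. The worst case for a given design

Fix a design $\Delta$, and write $\beta_i=\delta_i^{-2}$. Let $J=\{j:w_j>0\}$ be the *coarse* scales and $L=\{l:w_l<0\}$ the *fine* scales. Note that $\beta_l>\beta_j$ for $l\in L$ and $j\in J$.

Put $H(u)=\min\{u/2,G(u)\}$. For $a\in[0,\infty)^J$ and $I\in\mathbb R^J$, define
$$\Phi(a,I)=\sum_{l\in L}|w_l|\min_{j\in J}\big[I_j+H(\beta_la_j)\big]-\sum_{j\in J}w_j\Big[I_j+\frac{\beta_ja_j}2\Big],\qquad V(\Delta)=\sup_{a,I}\Phi(a,I).\tag{9}$$
The function $\Phi$ is continuous and concave, and does not involve $D$. Informally, the likelihood at the coarse scale $j$ comes from mass $e^{-DI_j}$ at distance $\sqrt{a_jD}$. This forces a certain amount of likelihood at each fine scale.

**Lemma 2.6.** *For every $D$ and $\mu$, we have $\mathbb E\,\hat d_\Delta(X)\le V(\Delta)D$.*

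*Proof.* Define $G_D$ as in (3), with $c$ restricted to the grid $\{0,\frac1D,\dots,\frac{D-1}D\}$. Let $H_D(u)=\min\{u/2,G_D(u)\}$. Rounding the minimizer down shows that $H_D(u)\le H(u)+u/D$.

Draw $X$ and, conditionally on it, the points $Y_{\delta_j}$ for $j\in J$. Define the random variables
$$a_j=\frac{|X-Y_{\delta_j}|^2}D,\qquad I_j=-\frac{\log Z_{\delta_j}(X)}D-\frac{\beta_ja_j}2,\qquad M_{jl}=\frac{e^{-D[I_j+H_D(\beta_la_j)]}}{Z_{\delta_l}(X)}.$$
The factor $e^{-DI_j}$ is the reciprocal of the density of $(X,Y_{\delta_j})$ with respect to $\mu\otimes\mu$. Bounding the maximum $e^{-DH_D}$ by a sum, we get
$$\mathbb EM_{jl}\le\iint\frac{e^{-\beta_l|x-y|^2/2}+\sum_c(1-c^2)^{D/2}e^{-(1-c)\beta_l|x-y|^2}}{Z_{\delta_l}(x)}\,d\mu(x)\,d\mu(y)\le1+D.$$
Here $c$ runs over the grid, and the last step is Lemma 2.3.

Let $M=\sum_{j,l}M_{jl}$. For all $j$ and $l$,
$$-\log Z_{\delta_l}(X)\le D[I_j+H(\beta_la_j)]+\beta_la_j+\log M.$$
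Substituting into (2) gives
$$\hat d_\Delta(X)\le D\,\Phi(a,I)+\sum_l|w_l|\Big(\log M+\beta_l\sum_ja_j\Big).$$
We have $\mathbb E\log M\le\log(n^2(D+1))$, and $\mathbb Ea_j\le\lambda/\beta_j$ by (8). Hence
$$\mathbb E\,\hat d_\Delta(X)\le V(\Delta)D+C_\Delta\log(2D).$$

To remove the error term, apply this bound to $\mu^{\otimes N}$ on $\mathbb R^{ND}$. The estimate is additive over the factors. Divide by $N$ and let $N\to\infty$. ∎

For the converse we replace the single sphere by a tree of spheres, with one level of centers for each coarse scale.

**Lemma 2.7.** *Fix $(a,I)$ with the $a_j$ positive and distinct. For all large $D$ there is a probability measure $\mu$ on $\mathbb R^D$ such that $\hat d_\Delta\ge\Phi(a,I)D-O(\log D)$ on a set of mass $1-O(1/D)$.*

*Proof.* Constants may depend on $\Delta$, $a$ and $I$. Label $J=\{1,\dots,m\}$ so that $a_1>\dots>a_m$. Adding a constant to all $I_j$ does not change $\Phi$, so assume $\min_jI_j=0$. Put
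$$F(\beta)=\min_i\big[I_i+H(\beta a_i)\big],\qquad R_j=\min_i\big[I_i+\tfrac12\log_+(a_i/a_j)\big].$$
Then $R_1=0$, $R_j\le I_j$, and $0\le R_{j+1}-R_j\le\frac12\log(a_j/a_{j+1})$. By (4), $G(\beta a_i)\le G(\beta a_j)+\frac12\log_+(a_i/a_j)$, so
$$R_j+G(\beta a_j)\ge F(\beta).\tag{10}$$

*Step 1: a random tree.* Let $B_j=\lceil D^{-1}e^{D(R_{j+1}-R_j)}\rceil$ and $N_j=B_1\cdots B_{j-1}$. Then
$$B_j\le e^{D(R_{j+1}-R_j)},\qquad D^{-m}e^{DR_j}\le N_j\le e^{DR_j}.$$
The origin is the only node of level $1$. Each node of level $j<m$ has $B_j$ children, obtained by adding independent increments of length $\sqrt{(a_j-a_{j+1})D}$. Their directions are uniform in the orthogonal complement of the $j-1$ increments leading to the node. Around each node of level $m$, take the sphere of radius $\sqrt{a_mD}$ in the corresponding orthogonal complement. Let $\sigma$ be the average of the uniform measures on these $N_m$ spheres.

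A sample $X$ from $\sigma$ has an ancestor $y_i$ at each level $i$, with $|X-y_i|^2=a_iD$. Condition on the path to $y_i$, and average over the rest of the tree. Then the displacements from $y_i$ along different branches are independent and rotation invariant in a subspace of dimension $D-i+1$.

*Step 2: the likelihood supplied by $\sigma$.* Two independent samples have their last common ancestor at level $i$ with probability at most $1/N_i$. Write $Z^\sigma$ for the function $Z$ of the measure $\sigma$. Lemma 2.4 and (10) give, for $l\in L$,
$$\mathbb E\,Z^\sigma_{\delta_l}(X)\le\sum_{i=1}^m\frac2{N_i}e^{-(D-i-2)G(\beta_la_i)}\le CD^me^{-DF(\beta_l)}.$$

*Step 3: ancestors are the nearest nodes.* Let $i<j$. The number of level-$j$ nodes whose last common ancestor with $X$ has level $i$ is
$$(B_i-1)B_{i+1}\cdots B_{j-1}\le D^{-1}(a_i/a_j)^{D/2}.$$
Each such node $y$ satisfies $|y-y_i|^2=(a_i-a_j)D$. Thus $|X-y|^2<a_jD$ exactly when the cosine of the angle between $X-y_i$ and $y-y_i$ exceeds $\sqrt{1-a_j/a_i}$. By Lemma 2.4 this has probability at most $(a_j/a_i)^{(D-i)/2}$. A union bound over all nodes gives $O(1/D)$.

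By Steps 2 and 3 and Markov's inequality, we can fix a tree and a set $A_0$ with $\sigma(A_0)\ge\frac12$, such that for $x\in A_0$:

- $Z^\sigma_{\delta_l}(x)\le D^{m+1}e^{-DF(\beta_l)}$ for all $l\in L$;
- the nearest level-$j$ node is at distance exactly $\sqrt{a_jD}$ from $x$, for all $j$.

*Step 4: weighting the nodes.* For $x\in A_0$, the sum
$$\Sigma_j(x,\beta)=\sum_{y\text{ of level }j}e^{-\beta(|x-y|^2-a_jD)/2}$$
lies in $[1,N_j]$ and is nonincreasing in $\beta$. The integer parts of the $m$ numbers $\log\Sigma_j(x,\beta_j)$ take $O(D^m)$ joint values. So there are a set $A\subset A_0$ with $\sigma(A)\ge D^{-m-1}$ and numbers $s_j\ge1$ such that $s_j\le\Sigma_j(x,\beta_j)\le es_j$ on $A$. Define
$$\tilde\mu=\sigma(\,\cdot\mid A)+\frac1D\sum_{j=1}^m\frac{e^{-DI_j}}{s_j}\sum_{y\text{ of level }j}[y].$$
The atoms have total mass at most $m/D$. For $x\in A$, $j\in J$ and $l\in L$, we have
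$$Z^{\tilde\mu}_{\delta_j}(x)\ge D^{-1}e^{-D(I_j+\beta_ja_j/2)},\qquad Z^{\tilde\mu}_{\delta_l}(x)\le\Big(D^{2m+2}+\frac{em}D\Big)e^{-DF(\beta_l)}.$$
The second bound uses $\Sigma_j(x,\beta_l)\le\Sigma_j(x,\beta_j)\le es_j$ and $I_j+\beta_la_j/2\ge F(\beta_l)$. Insert both bounds into (2). Since $\sum w_i=0$, normalizing $\tilde\mu$ does not change the estimate. ∎

**Theorem 2.2 (The sharp constant of a design).** *For every design $\Delta$, the bound $\mathbb E\,\hat d_\Delta(X)\le V(\Delta)D$ holds for all $D$ and $\mu$, and*
$$\lim_{D\to\infty}\frac1D\sup_\mu\mathbb E\,\hat d_\Delta(X)=V(\Delta).$$
*Moreover, $1<V(\Delta)\le\lambda$.*

*Proof.* The bound and the limit follow from Lemmas 2.6 and 2.7, since $\hat d_\Delta\ge0$ and $\Phi$ is continuous. Theorem 2.1(a) then gives $V\le\lambda$.

It remains to show $V>1$. By (4), the function $G(u)-\frac12\log u=\frac c{1+c}-\frac12\log c$ decreases strictly to $\frac12$. Also $u/2>\frac12+\frac12\log u$ for $u>1$. Therefore $H(u)>\frac12+\frac12\log u$ for $u>1$. Taking $a_j=1/\beta_j$ and $I_j=\frac12\log\beta_j$ gives
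$$\Phi(a,I)>-\sum_iw_i\big(\tfrac12+\tfrac12\log\beta_i\big)=\sum_iw_i\xi_i=1.\qquad∎$$

### 2.4. Viewing the range of scales as a safeguard

**Corollary 2.1.** *Let $r_*=(2-2c_*)^{-1/2}=1.392\ldots$. For the design $(\delta,r\delta)$ with $r>1$,*
$$V=\begin{cases}\lambda\,\dfrac{1-r^{-2}}{2\log r},&r\le r_*,\\[3mm]1-\dfrac{\log\big(1-\frac1{4r^2}\big)}{2\log r},&r\ge r_*.\end{cases}$$

*Proof.* Here (9) reduces to $V\log r=\sup_u[H(u)-u/(2r^2)]$. The concave function $H$ has slope $\frac12$ up to $\lambda$, where its slope drops to $1-c_*$. If $r\le r_*$, the maximum is at $u=\lambda$. Otherwise it is at the point where $G'(u)=1-c=1/(2r^2)$, and its value is $-\frac12\log(1-c^2)$. ∎

| Scale ratio $r$ | $\to1$ | $1.05$ | $r_*$ | $2$ | $4$ |
|---|---|---|---|---|---|
| Sharp constant $V$ | 1.652 | 1.574 | 1.208 | 1.047 | 1.006 |

Tempczyk et al. (2022) use $r=1.05$ in their exact-density examples, and eleven scales spanning a factor of $4$ in their scalability experiments. If eleven such scales are spaced geometrically, the regression is an average of five two-scale estimates, with ratios $4^{k/5}$ and weights $k^2/55$. Corollary 2.1 then gives $V<1.022$. Passing from this regression to a derivative raises the worst-case overshoot from at most 2.2% to 65%.

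The corollary also measures how far the likelihood of clean data is from being monotone in the noise. For $r\ge r_*$ it states that
$$\int\log\frac{\rho_{r\delta}}{\rho_\delta}\,d\mu\le-\frac D2\log\Big(1-\frac1{4r^2}\Big),$$
and that the positive coefficient of $D$ cannot be lowered.

## 3. Behavior of the Estimate in Examples

### 3.1. Averages that do not overshoot

Differentiating $\int\rho_\delta=1$ shows that the mean of $T_\delta$ over noisy points is exactly $D$.

By (6) and scaling, $\delta^{-D}\int Z_\delta\,d\mu$ is nonincreasing in $\delta$. Differentiating gives
$$\int T_\delta\rho_\delta\,d\mu\le D\int\rho_\delta\,d\mu.$$
So the ordinary mean can exceed $D$ only if the estimate and the likelihood are negatively correlated over the data.

For a Gaussian with principal variances $\sigma_k^2$, direct computation gives $\mathbb E\,T_\delta(X)=D-\sum_k\delta^4/(\sigma_k^2+\delta^2)^2<D$.

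### 3.2. Distributions with a repeated point

The overshoot is visible in moderate dimension. Take $D=100$, $u=6/5$ and $p=1/20$ in Lemma 2.5, so that $G(u)=\frac25+\frac12\log\frac95$. Then 95% of the data receive an estimate above $116$, and the mean exceeds $110$.

It also occurs for a barely perturbed Gaussian. For $\mathcal N(0,\frac32\mathrm{Id})$ the mean of $T_1$ is $0.84D$. At typical points $|x|^2=(\frac32+o(1))D$, and
$$Z_1(x)=(5/2)^{-D/2}e^{-|x|^2/5}=e^{-(0.758\ldots+o(1))D}.$$
Add an atom of mass $e^{-D/200}$ at the origin. It contributes $e^{-(0.755+o(1))D}$, which dominates. The estimate becomes $(1.5+o(1))D$ on all but a vanishing fraction of the data.

### 3.3. Arbitrary densities on a curved manifold

**Proposition 3.1.** *Let $S\subset\mathbb R^D$ be a compact smooth submanifold of dimension $d\ge1$, without boundary. Then*
$$\lim_{\delta\to0}\ \sup_{\mu\text{ on }S}\mathbb E\,T_\delta(X)=\Lambda_d.$$
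*The supremum is unchanged if $\mu$ is required to have a smooth positive density on $S$.*

*Proof.* Tile $\mathbb R^D$ by cubes of side $N\delta$, with a uniformly random shift. Given $X$ and $Y_\delta$, they fall in different cubes with probability at most $\sqrt{DU_\delta}/N$. By (8), there is a shift for which such pairs contribute at most $C_D/N$ to $\mathbb E\,U_\delta$.

For the remaining pairs, restrict the integral defining the denominator $Z_\delta(x)$ to the cube containing $x$. This only increases their contribution. Hence $\mathbb E\,T_\delta(X)$ is at most $C_D/N$ plus an average of the mean estimates of the measures $\mu(\,\cdot\mid P)$, over the cubes $P$.

Fix $N$, and project $S\cap P$ orthogonally to the tangent plane at one of its points. As $\delta\to0$, this changes all the bounded quantities $|x-y|^2/\delta^2$ by $o(1)$, uniformly in $P$. Each of these mean estimates is therefore at most $\Lambda_d+o(1)$. Letting $N\to\infty$ proves the upper bound.

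The same tiling in $\mathbb R^d$ shows that $\Lambda_d$ is approached by compactly supported measures. Shrink such a measure by $\delta$ and lift it to $S$ from a tangent plane. Again $|x-y|^2/\delta^2$ changes by $o(1)$, which proves the lower bound.

Finally, for fixed $\delta$ the mean estimate is weakly continuous in $\mu$ on the compact set $S$, and smooth positive densities are weakly dense. ∎

Thus no noise level chosen from the geometry alone protects against an overshoot to nearly $1.65d$ when $d$ is large. This is compatible with the consistency of LIDL, because the extremal densities depend on $\delta$.

## 4. Related Work

Tempczyk et al. (2022) and Leung et al. (2025) establish the small-noise limits behind LIDL and FLIPD. The closest work to ours is that of Tempczyk et al. (2025). They compute the bias at positive noise for Gaussians, boxes and unions of flat manifolds, and note large overestimates in regions of low probability. Seo et al. (2026) use the moment formula (1) and prove an $O(\delta^2)$ bias bound for smooth densities bounded above and below. Yeats et al. (2025) give lower bounds for FLIPD averaged over noisy points, under a high-resolution assumption. We are not aware of earlier sharp distribution-free upper bounds for either estimator.

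Bounds on local averages that hold uniformly over all measures go back to Stone (1977). For averages over balls, Aldaz (2019) identifies the optimal $L^1$ bound with a Besicovitch constant, which in Euclidean space is a kissing-type number. His configurations of many points around a common center are analogous to our sphere with an atom. A sphere with an atom, with the weights reversed, also serves as a counterexample on denoising error in arXiv:2612.31552.

Our basic tools are classical. Thinness of $\mu/Z_1$ is the Schur test, and the use of positive definiteness is in the spirit of energy bounds for point configurations (Cohn and Kumar, 2007). The tree in Lemma 2.7 resembles a successive-refinement code (Equitz and Cover, 1991). Tensor powers and randomly shifted grids are standard devices.

## 5. Conclusions

We determined how large likelihood-based dimension estimates can be on typical data. The universal ceiling is $1.6524\ldots$ times the ambient dimension, and FLIPD attains it up to a logarithmic term that we identify. For LIDL the sharp constant is given by (9), and it is close to $1$ for the wide designs of Sec. 2.4.

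The results concern exact densities, so a learned model whose population mean exceeds these bounds has a density error. We did not determine the smallest $D$ with $\Lambda_D>D$, beyond showing that it is at most $100$. We also leave open whether a log-concave distribution can have a mean estimate above $D$.

# Supplementary material

## A. The logarithmic term

We prove that $\Lambda_D\le\lambda D-(2/\gamma)\log D+O(1)$. The example of Lemma 2.5 loses two factors of $D$. The center must outweigh the rest of the sphere by a factor of $D$. Its mass must also be about $1/D$, because its own estimate is small. The two lemmas below show that every distribution suffers these losses.

Take $\delta=1$, and abbreviate $Z=Z_1$, $Y=Y_1$, $U=U_1$. Let $\eta=10^{-3}$. Call a pair $(x,y)$ *short* if $|x-y|^2\le(\lambda-\eta)D$. Define
$$q(x)=\mathbb P\big((X,Y)\text{ short}\mid X=x\big)+\frac1D,\qquad\bar q=\mathbb E\,q(X),\qquad\nu=\frac\mu Z,\qquad\nu'=\frac\mu{2qZ}.$$
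Throughout, $D$ exceeds a sufficiently large absolute constant.

**Lemma A.1.** *The measure $\nu'$ is thin.*

*Proof.* Let $\tau$ be a finite positive measure. By (6), the pairs that are not short contribute to $Q_1(\tau)$ at most
$$e^{-(\lambda-\eta)D/6}Q_{2/3}(\tau)\le e^{-(\lambda-\eta)D/6}(3/2)^{D/2}Q_1(\tau)\le\tfrac12Q_1(\tau).$$
Consequently, for bounded $g\ge0$,
$$Q_1(g\mu)\le2\iint_{\text{short}}e^{-|x-y|^2/2}g(x)g(y)\,d\mu\,d\mu\le2\int g^2qZ\,d\mu.$$
Take $g=h/(2qZ)$. ∎

**Lemma A.2.** *Let $f(y)=\int e^{-|x-y|^2/3}\,d\nu'(x)$. For every $z\in\mathbb R^D$,*
$$\int f(y)^2e^{-2|y-z|^2/9}\,d\nu(y)\le(81/11)^{D/2}.$$

*Proof.* We use only that $\nu$ and $\nu'$ are thin. Thinness is preserved by translation and restriction. By monotone convergence, we may thus assume that $z=0$ and that both measures have compact support.

Let $h(y)=f(y)e^{-|y|^2/9}$ and $\alpha=\int h^2d\nu$. Let $\tau_0=e^{-|x|^2/12}\nu'$, and let $\tau'$ be its image under $x\mapsto\frac34x$. The identity
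$$\tfrac13|x-y|^2+\tfrac19|y|^2=\tfrac49\big|y-\tfrac34x\big|^2+\tfrac1{12}|x|^2$$
shows that $h(y)=\int e^{-4|y-x'|^2/9}d\tau'(x')$. Apply (7) with $b=8/9$ and $\tau=h\nu$. Since $Q_1(h\nu)\le\alpha$, we obtain
$$\alpha\le(81/80)^{D/2}Q_{4/5}(\tau')=(81/80)^{D/2}Q_{9/20}(\tau_0).$$
By (6), thinness of $\nu'$, and Lemma 2.2,
$$Q_{9/20}(\tau_0)\le(20/9)^{D/2}\int e^{-|x|^2/6}d\nu'(x)\le(20/9)^{D/2}(36/11)^{D/2}=(80/11)^{D/2}.\qquad∎$$

*Proof of the upper bound in Theorem 2.1(b).* Define
$$\psi(y)=e^{-\gamma\lambda D}\int_{|x-y|^2\le(\lambda+\eta)D}e^{-(1/2-\gamma)|x-y|^2}\,d\nu'(x).$$
Lemmas A.1 and 2.2, together with (5), give $\psi\le1$. Since $0<\gamma-\frac16<1$, we also have $\psi\le e^{(\eta-\lambda/6)D}f$.

For a pair that is not short, $e^{-U/2}\le e^{-5(\lambda-\eta)D/18}e^{-2U/9}$. Lemma A.2, integrated over $z\sim\mu$, therefore yields
$$\mathbb E\big[\psi(X)^2;\ (X,Y)\text{ not short}\big]\le\exp\Big[\Big(3\eta-\frac{11}{18}\lambda+\frac12\log\frac{81}{11}\Big)D\Big]\le e^{-0.007D}.$$
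The last step uses $\lambda>1.65$ and $\frac12\log\frac{81}{11}<0.9983$. By Cauchy–Schwarz,
$$\int\psi\,d\mu\le\mathbb P\big((X,Y)\text{ short}\big)+e^{-0.0035D}\le\bar q.$$
By the definitions of $\psi$ and $\nu'$, this means that
$$\mathbb E\Big[\frac{e^{\gamma(U-\lambda D)}}{q(X)};\ U\le(\lambda+\eta)D\Big]=2\int\psi\,d\mu\le2\bar q.\tag{11}$$

Let $\theta=\gamma\eta/4$, and write
$$\Xi:=\gamma(U-\lambda D)+2\log D=\log\frac{e^{\gamma(U-\lambda D)}}{\theta^2q(X)\,\bar q}+\log\big(\theta Dq(X)\big)+\log(\theta D\bar q).$$
We split $\mathbb E\,\Xi$ into three parts.

- On $(\lambda-\eta)D<U\le(\lambda+\eta)D$, bound each logarithm by its argument. By (11), this part is at most $2/\theta^2+2\theta D\bar q$.
- On short pairs, $\Xi\le-\gamma\eta D+2\log D\le-2\theta D$. This part is at most $-2\theta(D\bar q-1)$.
- On $U>(\lambda+\eta)D$, use $\mathbb P(U\ge\lambda D+t)\le e^{-\gamma t}$, which follows from (8). This part is $o(1)$, uniformly in $\mu$.

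The terms containing $D\bar q$ cancel, so $\mathbb E\,\Xi$ is bounded above by an absolute constant. Since $\mathbb E\,U=\mathbb E\,T_1(X)$, the theorem follows. ∎
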